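# Rational Consensus without Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Vilaça gave a protocol for fair consensus among $n$ rational agents, at most $f$ of which crash. It is a Nash equilibrium if $f+1<n$ and the distribution on failures is *uniform* and *supports reachability*. We determine exactly when the second assumption can be dropped. We use their model: two values, synchronous rounds, private channels, one deviating agent, and agents that care only about consensus. For $f\ge1$, there is a fair protocol that is a Nash equilibrium for all uniform distributions and all such utilities if and only if $f+2<n$. Our protocol takes $O(f\log(f+1))$ rounds, has messages of polynomial length, and needs no cryptographic assumptions. If $f+2\ge n$, there is a single uniform distribution under which no fair protocol is an equilibrium for all such utilities.

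Uniformity can be relaxed too. If $f+2<n$ and exchanging two agents changes the probability of a failure pattern by a factor of at most $\lambda$, then $O(\lambda f\log(f+1))$ rounds suffice. For fixed $n$ and $f$, the linear dependence on $\lambda$ is optimal.

## 1 Introduction

In the consensus problem, processes with different initial values must settle on one of them, even though some processes fail. If the processes belong to agents with a stake in the result, tolerating failures is not enough. An agent may misreport what it has heard, or feign a crash, to make its own value more likely to be chosen.

Abraham, Dolev, and Halpern [1] and Afek et al. [2] gave equilibrium protocols for leader election and related tasks, and Harel et al. [9] studied large coalitions in consensus without failures. Bei, Chen, and Zhang [4] allowed crashes, but counted only deviations that never endanger agreement. Our starting point is the work of Halpern and Vilaça [8], who allowed arbitrary deviations and asked for *fair* consensus, in which each nonfaulty agent's value gets weight at least $1/n$. They showed that no fair protocol is an equilibrium for every failure pattern. They then gave an $(f+1)$-round protocol that is an equilibrium if $f+1<n$ and the distribution $\pi$ on failure patterns and preferences meets two conditions. Their protocol depends neither on $\pi$ nor on the agents' utilities.

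The first condition, *uniformity*, says that renaming the agents in a failure pattern does not change its probability. The second, *reachability*, says roughly that an agent's information fails to reach a nonfaulty agent with probability at most $1/(2M)$, where $M$ agents are not yet known to be faulty. Later work has treated permanent faults in the gossip model [6], agents that want disagreement [13], and omission failures under a randomness assumption on both failures and preferences [17]. As far as we know, none of it removes the reachability condition.

That condition is a strong one, because the bound must survive conditioning on any symmetric set of failure patterns. (We read conditioning on a set of failures in [8] as conditioning on the pattern containing that set, as the proofs there do.) Consider the event that exactly one agent crashes, and does so before sending anything. Given this event, uniformity makes each agent the silent one with probability $1/n>1/(2n)$. So the two conditions force the event to have probability 0. In particular, they exclude independent, identically distributed crashes if an agent can be down from the start.

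We show that doing without reachability costs exactly one agent. If $f+2<n$, a single protocol is an equilibrium for every uniform distribution, provided that agents care only about consensus (Theorems 3 and 4). Crashes may be certain and strongly correlated, and the preferences may be common knowledge. If $f+2\ge n$, no protocol has this property (Theorem 1). Our protocol also handles distributions that are uniform only up to a factor $\lambda$, in a number of rounds linear in $\lambda$, and this dependence is necessary (Theorem 2). Like the protocol of [8], it extends to a sequential equilibrium (Theorem 5).

The threshold has a simple explanation. The dangerous lie is "I did not hear from $g$", which goes unnoticed if $g$ has just crashed. If only one other agent survives, the liar can safely tell each agent "I heard only from you". If two others survive, the liar risks accusing one of them in front of the other.

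Turning this risk into a deterrent takes three steps. We make the possible gain small, by letting an agent's weight grow gradually with the time it stays alive. We make silence useless, by reaching agreement in such a way that an agent's messages can only favor its own value. Finally, we hide who has heard from whom until the last round, so that a liar cannot tell who is about to crash.

Several ingredients are borrowed. The secret-shared lottery, the use of random numbers as proof of receipt, and punishment by aborting come from [8]. We also use flooding [11], secret sharing [14], resharing of shares [5], and one-time authentication tags [16]. Spreading influence over many rounds is familiar from randomized coordinated attack [15]. Hiding the pattern of deliveries is close in spirit to topology-hiding communication [3, 12] and to network coding with encrypted coefficients [7]. We prove every property of these tools that we need.

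Section 2 gives the model, Section 3 contains the results, and Section 4 discusses their limits.

## 2 Model

We follow [8]. The agents are $N=\{1,\dots,n\}$, and $1\le f<n$. Each pair of agents has a reliable private channel. In each round, agents choose their messages before receiving any message of that round.

A *failure* $(i,m,A)$ says that $i$ crashes in round $m$. Its earlier messages are delivered, its round-$m$ messages reach only the agents in $A$, and it sends nothing afterwards. If $m>1$, then $A\neq\emptyset$. A *failure pattern* $F$ is a set of failures of distinct agents, who are called *faulty*. An agent *survives round $m$* if it does not crash in or before that round. A *context* $(F,v)$ also specifies the initial preferences $v\in\{0,1\}^n$.

A protocol, or strategy profile, *solves fair consensus* if the following hold in every context with at most $f$ failures.

- **Agreement:** Nonfaulty agents do not decide differently.
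- **Termination and Integrity:** Each nonfaulty agent decides, and nobody decides twice.
- **Validity:** Each decision is some agent's initial preference.
- **Fairness:** If $n_b$ nonfaulty agents prefer $b$, then $b$ is decided with probability at least $n_b/n$.

An agent may also decide $\bot$, which rules out consensus. Agent $i$ *wins* if there is consensus on $v_i$. It gets utility $\beta_{0i}$ if it wins, $\beta_{1i}$ if there is consensus on the other value, and $\beta_{2i}$ otherwise. Agents *care only about consensus* if $\beta_{0i}>\beta_{1i}>\beta_{2i}$ for all $i$. Throughout, "all utilities" means all utilities of this kind.

We consider only distributions $\pi$ on contexts with at most $f$ failures. A protocol is a *$\pi$-Nash equilibrium* if no agent can raise its expected utility by changing only its own strategy. A deviating agent remains subject to the failure pattern.

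**Lemma 1.** *A protocol that solves fair consensus is a $\pi$-Nash equilibrium for all utilities if and only if no agent can raise its probability of winning by deviating.*

*Proof.* The expected utility of $i$ is
$$\beta_{1i}+(\beta_{0i}-\beta_{1i})\Pr[i\text{ wins}]-(\beta_{1i}-\beta_{2i})\Pr[\text{no consensus}].$$
The last probability is 0 if nobody deviates, so a profitable deviation must raise the first. Conversely, a deviation that raises the first is profitable when $\beta_{1i}-\beta_{2i}$ is small enough. ∎

Let $F^{ik}$ be $F$ with the names $i$ and $k$ exchanged everywhere, including in the sets $A$. For $\lambda\ge1$, call $\pi$ *$\lambda$-uniform* if
$$\pi(F,v)\le\lambda\,\pi(F^{ik},v)\quad\text{for all }F,v,i,k.$$
Uniformity in the sense of [8] is the case $\lambda=1$.

## 3 Possibility and Impossibility without Reachability

### 3.1 Two Impossibility Results

Both proofs remove messages one step at a time, as in [4, Proposition 2] and [8, Theorem 1]. The new difficulty is that the deviating agent does not know who crashes.

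**Theorem 1.** *If $f+2\ge n$, there is a uniform distribution $\pi$ such that no protocol that solves fair consensus is a $\pi$-Nash equilibrium for all utilities.*

*Proof.* First let $n\ge3$. Agents 1 and 2 prefer 0, and the others prefer 1. For a pair $Q$ of agents and a nonempty $A\subseteq Q$, let
$$F(m,Q,A)=\{(i,m,A):i\notin Q\}.$$
This pattern has $n-2\le f$ failures, and we say that it has *level* $m$. Each level has $L=3\binom n2$ patterns. Give each pattern of level $m$ probability $\alpha_m$, where $\alpha_{m+1}=\alpha_m/(2^{m+3}L)$ and the total is 1. This distribution is uniform, and the levels above $m$ have total probability at most $2^{-m-2}\alpha_m$.

Suppose that a fair protocol is a $\pi$-Nash equilibrium for all utilities. Let $z_m(A)$ be the probability that it decides 1 under $F(m,\{1,2\},A)$, and put $z_m=z_m(\{1,2\})$ and $z_0=0$. If agents 1 and 2 hear from the others in all rounds before $m$ and never afterwards, they decide 1 with probability $z_{m-1}$. For $m=1$ this follows from Validity, since they cannot rule out that everyone prefers 0.

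Let $\{j,h\}=\{1,2\}$, and consider the following deviation. Agent $j$ sends the prescribed messages through round $m$, and then runs two copies of itself. From the receive phase of round $m$ on, the first copy is given only the messages of $h$, and it supplies the messages that $j$ sends to $h$. The second copy is given all messages, and it supplies those that $j$ sends to everyone else. Agent $j$ decides 0 in round $m+1$ and makes no other decision.

Consider a pattern of level at most $m$.

- If $j\notin Q$, then $j$ crashes before its messages change.
- If $j\in Q$ and $h\notin Q$, the other survivor deals only with the second copy, which behaves as prescribed.
- If $Q=\{j,h\}$, the first copy behaves as prescribed unless the level is $m$ and $j\in A$. In that case, $h$ sees a run in which $j$ has been removed from $A$.

So the deviation raises $j$'s probability of winning by at least
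$$\alpha_m\bigl[z_m-z_m(\{h\})+z_m(\{j\})-z_{m-1}\bigr]-2^{-m-2}\alpha_m .$$
By Lemma 1, this is at most 0. Adding the inequalities for $j=1$ and $j=2$ gives $z_m-z_{m-1}\le2^{-m-2}$, so $z_m\le1/4$ for all $m$.

However, $z_m$ is at least the probability that agent 1 decides 1 on the basis of the first $m$ rounds when nobody fails. By Termination and Fairness, that probability tends to a limit of at least $(n-2)/n\ge1/3$, a contradiction.

If $n=2$, let the preferences differ. A uniformly chosen agent crashes, in round $m$ with probability $2^{-m}$, after reaching the other. Let agent 1 send the prescribed messages but decide its own value. Nothing changes if agent 1 crashes. If agent 2 crashes, agent 1 now wins with certainty, which by Fairness it did not do for large $m$. ∎

**Theorem 2.** *Suppose that a protocol solves fair consensus, decides within $r$ rounds when nobody fails, and is a $\pi$-Nash equilibrium for all $\lambda$-uniform $\pi$ and all utilities. Then $r\ge\lambda/n^4$.*

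*Proof.* Let agent $n$ prefer 1 and the others prefer 0. Let $z(m,c)$ be the probability of deciding 1 when only agent $n$ crashes, in round $m$, reaching a uniformly random set $A$ of $c$ other agents. For $m>1$, we identify $z(m,0)$ with $z(m-1,n-1)$. Since $z(1,0)=0$ and $z(r,n-1)\ge1/n$, there are $m\le r$ and $c\ge1$ with
$$\delta:=z(m,c)-z(m,c-1)\ge\frac1{n(n-1)r}.$$

Under $\pi$, exactly one agent crashes, in round $m$, reaching a uniformly random set of $c$ others. It is agent $n$ with weight $\lambda$, and each other agent with weight 1. Then $\pi$ is $\lambda$-uniform.

Let a uniformly chosen $j<n$ discard its round-$m$ message from $n$. Given that $n$ crashes, we have $j\in A$ with probability $c/(n-1)$, and then $A\setminus\{j\}$ is a uniform set of size $c-1$. So $j$'s probability of winning rises on average by at least $\delta/(n-1)$. Given that another agent crashes, it falls by at most 1. Lemma 1 gives $\lambda\delta/(n-1)\le n-1$, and the bound follows. ∎

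### 3.2 Obtaining an Equilibrium from Uniformity Alone

From now on, $f+2<n$.

#### 3.2.1 Why a new protocol is needed

The protocol of [8] holds a lottery among the agents that appear alive in the first round that shows no new crash. Let $f\ge2$, and let the preferences be known. Suppose that exactly one agent crashes, in round 1, missing only one agent $j$. Suppose also that both are among the $c<n$ agents that prefer 1. If $j$ reports the crash, it wins with probability $(c-1)/(n-1)$. If it falls silent, round 1 shows no crash, and it wins with the larger probability $c/n$. Uniformity does nothing to prevent this.

Readable status reports cause a second problem. A uniform distribution may stipulate that whoever misses a message in round 1 crashes in round 2. An agent that reports a missing message then announces its own crash, and can be accused without risk.

We deal with the first problem by changing the decision rule, and with the second by sealing the reports.

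#### 3.2.2 The decision rule

Put
$$K=\lceil300\lambda f\rceil,\qquad\theta=1+2/K,\qquad D=nK,\qquad w(t)=(1+1/K)^t-1 .$$
Let $R$ be the least integer with $w(R)\ge f$, and let $T=R+2f+4$. Then $T=O(\lambda f\log(f+1))$, and
$$\theta^{10}\le e^{20/K}\le1+\frac{25}K\le1+\frac1{12\lambda f}.\tag{1}$$
Rounds $3,\dots,R+2$ are *counting rounds*. They are followed by $f+1$ *up rounds* and then $f+1$ *down rounds*, ending with round $T$. An agent is *active* if it survives round $R+2$.

A *link* is a triple $(i,l,m)$ with sender $i$, receiver $l\ne i$, and round $3\le m\le T$. Let $E_F$ be the set of links on which $F$ lets the sender's message through.

The rule is an imaginary computation, defined for any set $E$ of links and any $v\in\{0,1\}^n$. Call $i$ a *$b$-agent* if $v_i=b$. Let the *count* $t_l(i)$ be the number of counting rounds $m$ with $(i,l,m)\in E$, and let $t_l(l)=R$. Put
$$s_l^b=\sum_{i:\,v_i=b}w(t_l(i)),\qquad p_l^b=\frac{s_l^b}{s_l^0+s_l^1}.$$
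Each agent holds an *estimate* of the probability with which 1 should be decided.

- The initial estimate of $l$ is $p_l^1$ if $v_l=1$, and $s_l^1/(s_l^1+\theta^2s_l^0)$ if $v_l=0$. In both cases it is rounded down to a multiple of $1/D$.
- In an up round, each 1-agent takes the maximum of its estimate and those of the 1-agents that have a link to it in $E$ in that round. In the last up round, the 0-agents do this too.
- In a down round, each agent takes the minimum of its estimate and those of the 0-agents that have a link to it in $E$ in that round.

Let $X_l(E,v)$ be the final estimate of $l$. We write $X^1=X$ and $X^0=1-X$.

**Lemma 2.** *Let $F$ have at most $f$ failures. Then $X_h(E_F,v)$ has the same value $X(F,v)$ for all nonfaulty $h$, and this value is the initial estimate of an active agent. If $n_b$ nonfaulty agents prefer $b$, then $X^b(F,v)\ge n_b/n$. If all agents prefer $b$, then $X^b(F,v)=1$.*

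*Proof.* The counts of two active agents $l,l'$ differ only for the at most $f$ inactive agents, and then by at most 1. Since $w(t+1)-w(t)=(w(t)+1)/K$, we get
$$s_{l'}^b\le s_l^b+(s_l^b+f)/K.\tag{2}$$
Let $a$ be an active 1-agent and $l$ an active 0-agent. As $s_a^1\ge f$ and $s_l^0\ge f$, (2) gives $s_l^1\le\theta s_a^1$ and $s_a^0\le\theta s_l^0$. Thus $s_l^1/(\theta^2s_l^0)\le s_a^1/s_a^0$, so the initial estimate of $l$ is at most that of $a$.

Suppose that some 1-agent $a$ survives the up rounds. Some up round has no crash. After it, all surviving 1-agents hold the same estimate $x$, and they keep it. This $x$ is the initial estimate of an active 1-agent, so it is at least the initial estimate of every active 0-agent. In the last up round, the largest estimate that a 0-agent receives is $x$. So all agents that survive the up rounds hold $x$, and the down rounds change nothing.

Otherwise, only 0-agents survive the up rounds, and $n_1=0$. A down round without a crash makes the surviving agents' estimates equal, and they remain so. Only active agents send after round $R+2$, so the common value is the initial estimate of an active agent.

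For every active $l$ we have $n_1/n\le p_l^1\le1-n_0/n$, because nonfaulty agents have the maximum weight $w(R)$. Rounding preserves these bounds, since $n$ divides $D$. This gives both bounds in the first case. In the second case, $n_1=0$, and an initial estimate never exceeds $p_l^1$. If all agents prefer $b$, all initial estimates equal $b$. ∎

The next lemma says that neither silence nor a false preference helps.

**Lemma 3.** *Let $E'$ be obtained from $E$ by deleting links sent by $j$. Let $v'$ agree with $v$ except possibly at $j$, and let $b=v_j$. Then $X_l^b(E',v')\le X_l^b(E,v)$ for all $l$.*

*Proof.* Passing to $(E',v')$ does not increase any $s_l^b$ or decrease any $s_l^{1-b}$. Also, the formula for the initial estimate of a 0-agent never gives more than that for a 1-agent.

If $b=1$, it follows that no initial estimate increases. Each maximum is now taken over a subset of the agents used before, and each minimum over a superset. (An agent that does not update takes the maximum over itself alone.) By induction, no estimate increases. If $b=0$, no initial estimate decreases, the maxima are over supersets, and the minima are over subsets. So no estimate decreases. ∎

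Moreover, the counts of any one nonfaulty agent almost determine the result.

**Lemma 4.** *Let $F$ have at most $f$ failures, let $h$ be nonfaulty, and compute all quantities from $(E_F,v)$.*

*(a) If $\hat s\ge\max(s_h^b,f)$, $0\le\hat o\le s_h^{1-b}$, and $\hat p:=\hat s/(\hat s+\hat o)\ge1/n$, then $X^b(F,v)\le\theta^5\hat p$.*

*(b) If some active agent prefers $b$, then $p_h^b\ge1/n$ and $\theta^{-5}p_h^b\le X^b(F,v)\le\theta^5p_h^b$.*

*Proof.* Let $X(F,v)$ be the initial estimate of the active agent $l$. Then
$$\theta^{-2}p_l^b-1/D\le X^b(F,v)\le\theta^2p_l^b+1/D.$$
For (a), inequality (2) gives $s_l^b\le\theta\hat s$ and $\hat s+\hat o\le\theta(\hat s+s_l^{1-b})$. Hence
$$p_l^b\le\frac{\theta\hat s}{\hat s+s_l^{1-b}}\le\theta^2\hat p.$$
Since $1/D\le\hat p/K$, we get $X^b(F,v)\le(\theta^4+1/K)\hat p\le\theta^5\hat p$.

In (b), both $s_h^b$ and $s_l^b$ are at least $w(R)\ge f$. This gives $p_h^b\ge1/n$, and the upper bound follows from (a). The same calculation with $h$ and $l$ exchanged gives $p_h^b\le\theta^2p_l^b$. So $X^b(F,v)\ge(\theta^{-4}-1/K)p_h^b\ge\theta^{-5}p_h^b$, using $\theta^5\le2$. ∎

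A *chain* in $E$ is a sequence of links of $E$, each sent by the receiver of the previous one in a later round. The *past* $E|h$ is the set of links that start a chain whose last receiver is $h$. Tracing the rule backwards shows that $X_h(E,v)$ depends only on $E|h$ and on the preferences of $h$ and of the senders in $E|h$.

For nonfaulty $h$, let $S(F)$ be the set of senders of round-3 links in $E_F|h$. This set does not depend on $h$. Indeed, let $m$ be an up round without a crash. In a chain from a round-3 link to $h$, the part before round $m$ ends at an agent that sends to everyone in round $m$. So that link is in every agent's past. Since nonfaulty agents hear from each other in round 3, $S(F)$ contains all of them.

#### 3.2.3 The protocol

The protocol lets each agent learn its past, but only at the very end.

Fix the least prime $q>\max(2^{nT},D)$. A *report* of agent $i$ is a set of links into $i$, encoded as an element of $\mathbb F_q$. Let $V$ be the vector space over $\mathbb F_q$ with one *slot* for each link. A slot has three coordinates: a counter, a report, and a tag. We use the following notation.

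- $\langle e,\rho,\tau\rangle$ is the vector with $(1,\rho,\tau)$ in slot $e$ and 0 elsewhere.
- $V_{<m}$ is the subspace supported on the slots of rounds before $m$.
- For a round-$m$ link $e$, $V_e$ is spanned by $V_{<m}$ and the report and tag coordinates of slot $e$.

A message on $e$ is *well formed* if it lies in $\langle e,0,0\rangle+V_e$. In every round, a message of the wrong form is treated as not sent.

Agent $i$ draws a *secret* $Z_i$, viewed as a vector over $\mathbb F_q$, whose parts are independent and uniform. It consists of a *coin* $c_i\in\{0,\dots,D-1\}$ and, for each link $e$ sent by $i$, a *key* $(\kappa_e,\kappa'_e)\in\mathbb F_q^2$ and a *pad* $P_e\in V_e$. To *share* a vector $z$, an agent draws a uniform vector $z'$ and gives $z+lz'$ to each agent $l$, including itself.

The protocol $\vec\sigma^\lambda$ sends the following messages.

- **Round 1.** Agent $i$ announces $v_i$ and shares $Z_i$. Let $y_{il}$ be the share that $l$ holds, and let $v^l$ be the vector of preferences that $l$ holds. Missing values are set to 0.
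- **Round 2.** Agent $l$ shares $(y_{1l},\dots,y_{nl})$.
- **Rounds $3,\dots,T$.** Let $\rho$ be the set of links on which $i$ has received messages so far, and let $Y$ be the sum of those messages. On each outgoing link $e$ of the current round, $i$ sends
$$Y+\langle e,\rho,\kappa_e\rho+\kappa'_e\rangle+P_e .$$
- **Round $T+1$.** Each agent sends everyone all the round-2 shares it holds.

Let $N_h$ consist of $h$ and the agents that $h$ heard from in round 2. Agent $h$ now takes four steps, deciding $\bot$ if any check fails.

1. **Recover.** For each round-2 vector of which $h$ has at least two shares, check that they lie on a line, and recover the vector. Then, for each $i\in N_h$, check that there are at least two recovered shares $y_{il}$ and that they all lie on a line, and recover $Z_i$.
2. **Unseal.** For each message received in rounds $3,\dots,T$, go through the slots in order of decreasing round. If the current counter of slot $e$ is $\nu\ne0$, check that the sender of $e$ is in $N_h$, and subtract $\nu P_e$. If slot $e$ of the result is $(\nu,\nu\rho,\nu\tau)$ with $\nu\ne0$, the message *exhibits* $e$ with report $\rho$ and tag $\tau$. Check that $\tau=\kappa_e\rho+\kappa'_e$.
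3. **Explain.** Check that there is a pattern $F^*$ with at most $f$ failures, in which $h$ is nonfaulty, such that $E^*=E_{F^*}$ satisfies the following:
   - (i) the links into $h$ in $E^*$ are those on which $h$ received messages;
   - (ii) the exhibited links are exactly those of $E^*|h$;
   - (iii) every report exhibited for a link $(i,l,m)$ is the set of links of $E^*$ into $i$ before round $m$.
4. **Decide.** Decide 1 if $\bigl(\sum_{i\in S(F^*)}c_i\bigr)\bmod D<D\cdot X(F^*,v^h)$, and decide 0 otherwise.

By (ii), the choice of $F^*$ does not matter. The protocol takes $T+1=O(\lambda f\log(f+1))$ rounds, and its messages have length polynomial in $n$ and $\lambda$.

To see what unsealing does, define the linear map
$$\Phi(y)=y+\sum_e(\text{counter of slot }e\text{ in }y)\,P_e .$$
The pad $P_e$ has nonzero counters only in rounds before that of $e$. So $\Phi$ is invertible, it maps each $V_{<m}$ onto itself, and Step 2 computes $\Phi^{-1}$.

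For a well-formed message $y_e$ on a round-$m$ link $e$, let $\rho_e$ and $\tau_e$ be the report and tag in slot $e$ of $y_e-P_e$. Then
$$\Phi^{-1}(y_e)=\langle e,\rho_e,\tau_e\rangle+J_e\quad\text{for some }J_e\in V_{<m}.\tag{3}$$
If the sender follows the protocol, $J_e$ is the sum of $\Phi^{-1}(y_d)$ over the links $d$ on which it received earlier.

Suppose that all agents, except perhaps $j$, follow the protocol. Let $E$ be the set of links on which well-formed messages are delivered. Call a chain in $E$ *clean* if no link after the first is sent by $j$, and let $\nu(e,d)$ be the number of clean chains from $e$ to $d$. Expanding (3) repeatedly gives
$$\Phi^{-1}(y_d)=\sum_{e\in E}\nu(e,d)\langle e,\rho_e,\tau_e\rangle+\sum_{e\in E\text{ sent by }j}\nu(e,d)J_e .\tag{4}$$
We have $\nu(e,d)\le n^T<q$, so a positive count is nonzero in $\mathbb F_q$. If nobody deviates, (4) holds with all chains counted and no second sum.

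**Theorem 3.** *If $f+2<n$, then $\vec\sigma^\lambda$ solves fair consensus.*

*Proof.* Let $h$ be nonfaulty. Each $i\in N_h$ delivered all its round-1 shares, and $h$ recovers the round-2 vectors of all nonfaulty agents. So Step 1 succeeds. By (4), the exhibited links are those of $E_F|h$, with their true reports and tags. Their senders survived round 2, so they lie in $N_h$. Hence Steps 2 and 3 succeed with $F^*=F$.

The vectors $v^h$ and $v$ agree on $N_h$. So all nonfaulty agents compare the same uniform number with $D\cdot X(F,v)$. They agree, and they decide 1 with probability $X(F,v)$. Lemma 2 now gives Validity and Fairness. A faulty agent that lives long enough to decide has the view it would have if its failure were deleted, so its decision is also valid. ∎

#### 3.2.4 The protocol is an equilibrium

Fix an agent $j$, a deterministic strategy for $j$, and preferences $v$. Let $b=v_j$, and call the other agents *honest*. Every pattern that we consider has at least two honest nonfaulty agents. Let $W(F)=X^b(F,v)$ be the probability that $j$ wins if it follows the protocol. We begin with three observations.

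**What $j$ sees.** Let $\omega$ be an array of independent uniform entries, one for each message that $j$ could receive in rounds $1,\dots,T$. The entries for rounds 1 and 2 are shares, and the others are well-formed vectors. The distribution of $\omega$ does not depend on $F$.

Given $F$, let $\xi$ consist of the honest agents' coins and keys, together with their pads on all links except the links of $E_F$ into $j$. Each share that $j$ receives is masked by a fresh uniform vector. So these shares are uniform, and independent of each other and of the honest secrets. Honest messages in rounds $3,\dots,T$ make no use of shares. Each one that reaches $j$ is masked by a fresh pad that is not in $\xi$. It is therefore uniform among well-formed vectors, given $\xi$ and everything $j$ has received before.

Hence, apart from the announced preferences, we may take the messages that reach $j$ to be the corresponding entries of $\omega$, with $\omega$ independent of $\xi$. For fixed $\omega$, the messages that $j$ attempts to send in round $m\le T+1$ depend only on whom it heard from in each earlier round. Let $U(F,\omega)$ be the probability that $j$ wins, given $F$ and $\omega$.

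**What the others recover.** Let $G$ be the set of honest agents that survive round 2. Define $Z_j$ as the value at 0 of the line through the points $(l,y_{jl})$ for the two smallest $l\in G$. We use this $Z_j$ in defining $\Phi$ and the reports $\rho_e$ of $j$.

Suppose that an honest nonfaulty $h$ passes Step 1. For each $l\in G$, it has two correct shares of $l$'s round-2 vector: its own and that of another honest nonfaulty agent. So it recovers the true $y_{il}$ for all $l\in G$, and hence recovers $Z_i$ for each $i\in N_h$. This holds for $i=j$ by definition, and for honest $i$ because $i$ delivered all its round-1 shares.

We may therefore suppose that $h$ skips Step 1 and is handed these secrets. This can only raise the probability that $h$ decides $b$, and that probability bounds $U(F,\omega)$.

Now $F$ and $\omega$ determine $E$, which is $E_F$ minus some links sent by $j$. They also determine $Z_j$, the vector $v^h$, and all reports $\rho_e$ for $e\in E$. Let $v'$ be $v$ with its $j$th entry replaced by $v^h_j$, so that $v'$ and $v^h$ agree on $N_h$. Steps 2 and 3 do not depend on $c_h$, and $h\in S(F^*)$. So, whenever those steps succeed, $h$ decides $b$ with probability $X^b(F^*,v')$ over the choice of $c_h$.

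**Forgeries.** Condition further on the pads in $\xi$ and on the tags $\tau_e$ of the links in $E$ with honest senders. By induction on rounds, this determines all pads and all messages of rounds $3,\dots,T$. So it determines everything exhibited to $h$.

Say that there is a *forgery* if some link $e$ with an honest sender is exhibited although $e\notin E$, or is exhibited with a report other than $\rho_e$. In the first case, the key of $e$ is still uniform. In the second, it is uniform subject to $\kappa_e\rho_e+\kappa_e'=\tau_e$. Either way, given a forgery, Step 2 succeeds with probability at most $1/q$.

**Lemma 5.** *Suppose that there is no forgery, that $h$ passes Steps 2 and 3, and that $(j,h,m)\notin E$. Then a link $e=(j,l,m)$ is exhibited if and only if it starts a clean chain to $h$. In that case, its exhibited report is $\rho_e$.*

*Proof.* Every link of a clean chain to $h$ lies in $E^*|h$. For the last link, this follows from (i). If it holds for a link other than the first, then that link is exhibited, and its sender is honest. Its exhibited report is thus the true one and contains the preceding link. So the preceding link lies in $E^*|h$, by (iii).

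By (i), $j$ crashes in $F^*$ by round $m$. Hence no later link of $j$ starts a clean chain to $h$. For every link $d$ into $h$, the second sum in (4) therefore lies in $V_{<m}$, and slot $e$ can be read from the first sum. ∎

We can now isolate the one kind of lie that may pay. An *accusation* is a triple $(e,g,h)$, where $e=(j,l,m)\in E$ and $h$ is honest and nonfaulty, such that

- $(g,j,m-1)\in E$, but $\rho_e$ does not encode a set containing this link; and
- either $l=h$, or $(j,h,m)\notin E$ and $e$ starts a clean chain to $h$.

The accusation is *refuted* if $g=h$ or $(g,h,m)\in E$. Both notions depend only on $F$ and $\omega$.

**Lemma 6.** *If $j$ is not active in $F$, then $U(F,\omega)\le W(F)$. If $j$ is active, then*

*(a) $U(F,\omega)\le\theta^{10}W(F)$;*

*(b) $U(F,\omega)\le W(F)$ if there is no accusation;*

*(c) $U(F,\omega)\le W(F)/2$ if there is a refuted accusation.*

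*Proof.* Fix an honest nonfaulty $h$, and consider the outcomes in which it passes Steps 2 and 3.

Suppose that $j$ is not active. By (4), the exhibited links of rounds after $R+2$ are exactly the links of $E|h$ in those rounds, with their true reports. So $E^*|h$ and $E|h$ agree after round $R+2$. By (i) and (iii), $h$ and the senders of these links have the same counts under $E^*$ and $E$. Hence $X_h^b(E^*,v')=X_h^b(E,v')$, which is at most $W(F)$ by Lemma 3.

From now on, $j$ is active. Lemma 4(b) gives $W(F)\ge1/(2n)$, so $1/q\le W(F)/2$.

(a) By (i), the counts of $h$ under $E^*$ equal those under $E_F$, except that the count of $j$ may be lower. Apply Lemma 4(a) to $(F^*,v')$, taking for $\hat s$ and $\hat o$ the values of $s_h^b$ and $s_h^{1-b}$ in $(F,v)$. Together with Lemma 4(b) for $(F,v)$, this gives $X^b(F^*,v')\le\theta^5\hat p\le\theta^{10}W(F)$.

(b) Given a forgery, $h$ decides $b$ with probability at most $1/q\le W(F)$. So suppose that there is none. We claim that, for each $(i,l,m)\in E^*|h$, the sets $E$ and $E^*$ contain the same links into $i$ before round $m$. For honest $i$, this follows from (iii). For $i=j$, let $d=(g,j,m')$ with $m'<m$.

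If $d\in E^*$, then $d\in E^*|h$. So $d$ is exhibited, and hence $d\in E$.

Suppose instead that $d\in E\setminus E^*$. If $(j,h,m'+1)\in E$, then by (3) the report sent on this link is exhibited, and by (iii) it omits $d$. This is an accusation. Otherwise, $j$ crashes in $F^*$ by round $m'+1$, so $m=m'+1$. By Lemma 5 and (iii), the link $(j,l,m)$ starts a clean chain to $h$, and its report omits $d$. This is again an accusation. Both cases are excluded, which proves the claim.

Starting from (i) and following chains backwards, the claim gives $E^*|h=E|h$. Thus $X^b(F^*,v')=X_h^b(E,v')\le W(F)$, by Lemma 3.

(c) Choose $h$ so that $(e,g,h)$ is a refuted accusation, with $e$ in round $m$. Suppose that $h$ passes Steps 2 and 3 without a forgery. By (3) or Lemma 5, $e$ is exhibited with report $\rho_e$. By (iii), $g$ crashes in $F^*$ by round $m-1$. But either $g=h$, which is nonfaulty in $F^*$, or $(g,h,m)\in E^*$ by (i). This is a contradiction, so $U(F,\omega)\le1/q\le W(F)/2$. ∎

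Fix $\omega$. Among the patterns in which $j$ is active, let $\mathcal C$ consist of those with a refuted accusation, and let $\mathcal B$ consist of those with an accusation but no refuted one. Agent $j$ can gain only on $\mathcal B$. The next lemma shows that exchanging two agents turns each such pattern into one in which $j$ is caught.

**Lemma 7.** *For each $F\in\mathcal B$, there are an honest faulty agent $g$ and an honest nonfaulty agent $h$ such that, for every honest nonfaulty $k\ne h$,*
$$F^{gk}\in\mathcal C\qquad\text{and}\qquad W(F)\le3W(F^{gk}).$$

*Proof.* Take an accusation $(e,g,h)$ with $e=(j,l,m)$. If $l$ is nonfaulty, then $(e,g,l)$ is also an accusation. So we may assume that $l=h$ or $l$ is faulty. The accusation is not refuted, so $g$ crashes by round $m$. Also $l\ne g$, because $l$ either equals $h$ or sends after round $m$. Thus exchanging $g$ and $k$ fixes $j$, $h$, and $l$.

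Both $g$ and $k$ reach $j$ in every round up to $m-1\ge3$. So $F$ and $F^{gk}$ let the same messages through to $j$ before round $m$. They also give the same $G$, and hence the same $Z_j$. It follows that $j$ attempts the same round-$m$ messages, with the same reports. Whether these get through to $l$ and to $h$ is unchanged.

The exchange maps a clean chain from $e$ to $h$ to another one, since all links after $e$ have honest senders. So $(e,g,h)$ is an accusation under $F^{gk}$. There $g$ is nonfaulty, so the accusation is refuted.

Finally, the exchange swaps $h$'s counts for $g$ and $k$. It leaves $s_h^0+s_h^1$ unchanged and changes $s_h^b$ by at most $w(R)$. Since $j$ is active, $s_h^b\ge w(R)$ in both patterns. So $p_h^b$ falls by a factor of at most 2. Lemma 4(b) and (1) give $W(F)\le2\theta^{10}W(F^{gk})\le3W(F^{gk})$. ∎

**Theorem 4.** *If $f+2<n$, $\pi$ is $\lambda$-uniform and allows at most $f$ failures, and agents care only about consensus, then $\vec\sigma^\lambda$ is a $\pi$-Nash equilibrium.*

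*Proof.* Keep $j$, its strategy, $v$, and $\omega$ fixed. Let $H\ge2$ be the number of honest nonfaulty agents in a pattern. The exchanges of Lemma 7 preserve $H$. For each $F\in\mathcal B$, that lemma gives $H-1$ choices of $k$, and for each of them
$$\pi(F,v)W(F)\le3\lambda\,\pi(F^{gk},v)W(F^{gk}).$$
A pattern $F'\in\mathcal C$ arises from at most $Hf$ pairs $(F,k)$. Indeed, $F$ is determined by $F'$, $g$, and $k$, where $g$ is honest and nonfaulty in $F'$ and $k$ is faulty in $F'$. Averaging over $k$ and using $H/(H-1)\le2$, we get
$$\sum_{F\in\mathcal B}\pi(F,v)W(F)\le6\lambda f\sum_{F\in\mathcal C}\pi(F,v)W(F).$$
By Lemma 6 and (1),
$$\sum_F\pi(F,v)\bigl(U(F,\omega)-W(F)\bigr)\le\frac1{12\lambda f}\sum_{F\in\mathcal B}\pi(F,v)W(F)-\frac12\sum_{F\in\mathcal C}\pi(F,v)W(F)\le0 .$$
Now average over $\omega$, whose distribution does not depend on $F$, and sum over $v$. This shows that no deterministic strategy raises $j$'s probability of winning. A randomized strategy is a mixture of deterministic ones, so Lemma 1 completes the proof. ∎

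### 3.3 A Sequential Equilibrium

A *$\pi$-sequential equilibrium* [8, 10] is a profile together with beliefs at all information sets. The beliefs must be limits of those induced by $\pi$ and by completely mixed profiles converging to the given one. Each agent's strategy must be optimal at each of its information sets, given these beliefs.

We use the device of [8], in which an agent that detects a deviation believes that the deviator has already decided $\bot$. As there, action sets are finite, decisions are private, and an undecided agent may decide $\bot$ as part of any move. We end the game with the decisions that follow round $T+1$, so only finitely many contexts need to be distinguished.

**Theorem 5.** *Under the hypotheses of Theorem 4, this game has a $\pi$-sequential equilibrium in which each agent follows $\vec\sigma^\lambda$ as long as it has not itself deviated.*

*Proof.* View $\vec\sigma^\lambda$ as a profile of behavioral strategies, and call an action to which it gives probability 0 a deviation. Consider only contexts of positive probability. Call an information set of $i$ *plausible* if it contains a history in which no other agent has deviated.

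Against $\vec\sigma^\lambda_{-i}$, agent $i$ faces a finite decision problem with perfect recall, whose information sets are the plausible ones. Backward induction gives a strategy that is optimal at all of them. The plausible sets at which $i$ has not deviated have positive probability under $\vec\sigma^\lambda$, so by Theorem 4 we may use $\sigma_i^\lambda$ there. At implausible sets, let $i$ use $\sigma_i^\lambda$ if it has not deviated, and any strategy otherwise.

Let $B$ exceed the total number of moves in a run. Perturb this profile by giving each unused action probability $\epsilon$. The exception is a first deviation that does not decide $\bot$, which gets probability $\epsilon^B$. Take limiting beliefs along a sequence $\epsilon\to0$.

At a plausible set, these are the beliefs of the decision problem above, so $i$'s strategy is optimal. At an implausible set, take any history. Keep its messages, but let each other deviating agent decide $\bot$ at its first deviation and make no other decision. The new history is in the same information set, and the other agents' moves in it have probability $\Omega(\epsilon^{B-1})$. For histories in the set in which no other agent has decided $\bot$, that probability is $O(\epsilon^B)$. So $i$ is certain that consensus is ruled out, and every strategy is optimal. ∎

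## 4 Discussion

Theorems 1, 3, and 4 show that, for $f\ge1$, one fair protocol can be an equilibrium for all uniform distributions and all utilities exactly when $f+2<n$. In the range $f+1<n$ covered by [8], an assumption beyond uniformity is therefore needed only when $n=f+2$.

Halpern and Vilaça point out that uniformity fails if some machines are less reliable than others. Theorem 4 covers bounded differences of this kind. Suppose that agents crash independently of each other and of the preferences, conditioned on at most $f$ crashes. Suppose also that the chance that a crashing agent reaches a given set depends only on the size of that set. If any two agents' probabilities of crashing in a given round, or never, differ by a factor of at most $c$, then $\pi$ is $c^2$-uniform.

Our results have limits. Theorem 1 uses utilities for which losing is only slightly better than disagreement, so it does not settle the case $n=f+2$ for a protocol tailored to given utilities. For $\lambda=1$, our protocol takes $O(f\log(f+1))$ rounds, with a large constant, and we do not know whether $f+1$ rounds suffice. The protocol also relies on messages being sent simultaneously, since an agent that saw a round's messages first could see whom it was safe to accuse. Finally, we have treated only two values and one deviating agent. A coalition could pool its shares and unseal the reports, so finding the threshold for coalitions will require a different way of sealing them.
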